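\documentclass[aps,pre,amsmath,amssymb,nofootinbib,notitlepage,a4paper]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tmin}{\theta_{\rm min}}
\newcommand{\thr}{\theta_{\rm r}}
\newcommand{\mur}{\mu_{\rm r}}
\newcommand{\bt}{\bar\tau}

\begin{document}

\title{The duration of rare contagions in random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In bootstrap percolation a vertex becomes active once $l$ of its neighbours are active, and an initial set is contagious if it eventually activates the whole graph. Below a threshold density contagious sets are exponentially rare. We determine how long they take to act on a random $(k+1)$-regular graph with $N$ vertices, for fixed $2\le l<k$. If a contagious set $S$ is drawn with probability proportional to $e^{\mu|S|}$, with any fixed finite $\mu$ below the threshold, then its activation time is of order $N^{2/3}$ in probability. Above the threshold the time is at most logarithmic. The proof uses edge switchings and assumes nothing about replica symmetry, so it applies at densities arbitrarily close to the minimal one. For the same measures we show that a positive fraction of the vertices is activated in every macroscopic time interval, and that on average $O(N/T)$ extra seeds reduce the time to any $T\le N^{2/3}$. Finally, for every degree and threshold, imposing a time horizon $T$ raises the minimal density of contagious sets by $O(1/\ln T)$ with high probability. Hence the large time and large size limits commute, as conjectured by Guggiola and Semerjian, whenever the limits at fixed $T$ exist.
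\end{abstract}

\maketitle

\section{Introduction}

Bootstrap percolation~\cite{CLR} is a basic model of a contagion that needs reinforcement. Some vertices of a graph, the seeds, start active, and any other vertex becomes active for good once $l$ of its neighbours are. With independently chosen seeds on a random regular graph, the whole graph is activated above a critical density $\thr$, and the process stops early below it~\cite{BP}.

Well chosen seeds can succeed at lower densities. Finding them is the optimization problem behind viral marketing~\cite{KKT}. The minimal density $\tmin$ is known in two cases equivalent to decycling~\cite{BWZ,LM}, and there are bounds for expanders and for random graphs of large degree~\cite{CFKR,FKR,AK}. At fixed degree, most of our understanding comes from the cavity method, applied to this problem by Altarelli, Braunstein, Dall'Asta and Zecchina~\cite{ABDZ} and developed by Guggiola and Semerjian~\cite{GS}.

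Contagiousness is not a local property. To make it local, the cavity method asks for activation within $T$ steps, sends the size $N$ to infinity, and only then lets $T$ grow. Guggiola and Semerjian conjectured that the two limits commute. They also found, at the replica symmetric level, that for degree $k+1$ and $2\le l<k$ the contagious sets of density below $\thr$ use all the time they are given. A positive fraction of the vertices is activated at times proportional to $T$, and another positive fraction in the very last steps. Their computation cannot say how long the process lasts when there is no horizon, which is the original problem. It is also expected to fail near $\tmin$, where replica symmetry is broken.

We show that the process lasts of order $N^{2/3}$ steps. This holds for the measure on contagious sets studied in~\cite{GS}, for all $2\le l<k$ and every finite chemical potential below the threshold. It contrasts with the logarithmic times reported in~\cite{GS} for sets built by a greedy algorithm. We also show that the predicted shape of the distribution of activation times survives without a horizon, and we justify the exchange of limits.

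Rigorous results on the duration of such processes on random graphs concern, to our knowledge, unconditioned initial states. Examples are~\cite{JLTV} and the work of Gao and Molloy~\cite{GM}, where polynomial times arise because the density is tuned to the critical point. Here nothing is tuned. The exponent has a simple heuristic origin. The list of vertices that are active but have not yet acted resembles a random walk conditioned to stay above a curved barrier. Such a walk stays at distance $N^{1/3}$ from the barrier~\cite{FS}, and related exponents govern the finite size scaling of cores~\cite{DM}. Activating $N^{1/3}$ vertices per step takes $N^{2/3}$ steps.

This picture averages over the graph, whereas we need a typical graph, whose number of contagious sets is unknown. We use only the fact that this number changes by a bounded factor when two edges are switched. Switchings are a classical tool~\cite{MW}. Here they show that there are at most of order $m$ edges whose removal would stop the process within $m$ further activations. A coalescence argument in the spirit of~\cite{Kingman} produces such edges whenever the process is slow, which gives the upper bound. For the lower bound we turn a seed into a seed that acts after a chosen delay. This creates bottlenecks, and we show that a fast process has few of them.

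Section~\ref{sec_def} contains the definitions and the statements, and Sec.~\ref{sec_switch} the switching estimates. We treat the process without a horizon in Sec.~\ref{sec_time} and the large $T$ limit in Sec.~\ref{sec_T}. Open questions are collected in Sec.~\ref{sec_conclu}, and some standard estimates are proved in two Appendices.

\section{Definitions and main results}
\label{sec_def}

\subsection{The dynamics}

Let $G$ be a uniformly random simple graph of degree $d=k+1\ge3$ on a set $V$ of $N$ vertices, with $dN$ even. Given a set $S$ of seeds, put $A_0=S$, and obtain $A_{t+1}$ by adding to $A_t$ every vertex with at least $l$ edges to $A_t$. The \emph{layers} are $L_t=A_t\setminus A_{t-1}$, with $A_{-1}=\emptyset$. We write $Q_t=|L_t|$, and $t_v=t$ for $v\in L_t$. Note that $Q_{t+1}\le dQ_t$.

The \emph{activation time} $\tau(S)$ is the first $t$ with $A_t=V$, and $S$ is \emph{contagious} if $\tau(S)<\infty$. A vertex remains inactive exactly as long as it has at least $q=d-l+1$ inactive neighbours. The condition $l<k$ means $q\ge3$.

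\subsection{Independent seeds}

Suppose that each vertex is a seed independently with probability $p$. The threshold $\thr$ is the supremum of the $p$ for which
\begin{equation}
\xi=p+(1-p)\,\Prob[{\rm Bin}(k,\xi)\ge l]
\label{eq_fp}
\end{equation}
has a solution $\xi\in(0,1)$. With high probability (w.h.p.) the seeds are contagious if $p>\thr$, and are not if $p<\thr$~\cite{BP}.

\subsection{The measure on contagious sets}

For a real chemical potential $\mu$, let
\begin{equation}
\eta(S)=\frac{e^{\mu|S|}\,\ind(\tau(S)<\infty)}{Z(G)} ,
\end{equation}
where $Z(G)$ is the normalization. This is the measure of~\cite{GS} without a horizon. Equivalently, it is the law of independent seeds of density $p=e^\mu/(1+e^\mu)$ on the given graph, conditioned to be contagious. The threshold is $\mur=\ln(\thr/(1-\thr))$. Probabilities and expectations refer to drawing first $G$ and then $S$ from $\eta$.

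Let $Z_T(G)$ be the part of $Z(G)$ due to sets with $\tau\le T$. Let $\tmin(G)$ and $\tmin(G,T)$ be the smallest densities of a set with $\tau<\infty$ and with $\tau\le T$, respectively. There are only $2^N$ sets, so for $\mu<0$ we have $|S|/N\le\tmin(G)+1/|\mu|$ w.h.p. Finite values of $\mu$ therefore reach densities as close as we wish to the optimum.

Finally, let $\Delta_T(S)$ be the least number of seeds that must be added to $S$ to obtain $\tau\le T$.

\subsection{Main results}

The parameters $k,l,\mu$ are fixed as $N\to\infty$. The letters $c,C$ denote positive constants that depend only on them and may change from line to line.

\begin{theorem}\label{th_time}
Let $2\le l<k$ and $-\infty<\mu<\mur$. Then
\[
\lim_{\delta\to0}\ \liminf_{N\to\infty}\ \Prob\left[\delta N^{2/3}\le\tau(S)\le\delta^{-1}N^{2/3}\right]=1 .
\]
The upper bound holds for every real $\mu$.
\end{theorem}

For $\mu>\mur$ the conditioning is negligible and $\tau=O(\ln N)$ w.h.p. Indeed a bounded number of steps then leaves only a small density of inactive vertices, after which (\ref{eq_end}) below applies.

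\begin{theorem}\label{th_profile}
Under the assumptions of Theorem~\ref{th_time}, w.h.p. at least $cN$ vertices are activated in the last $C\ln N$ steps. Moreover, for all $0\le s<s'\le1$,
\[
\lim_{\delta\to0}\ \liminf_{N\to\infty}\ \Prob\left[\,\#\{v: s\tau\le t_v\le s'\tau\}\ge\delta N\,\right]=1 .
\]
\end{theorem}

The next two results concern the price of a horizon.

\begin{theorem}\label{th_acc}
Let $2\le l<k$ and $\mu\in\mathbb{R}$. For $2\le T\le N^{2/3}$,
\[
\E\,\Delta_T(S)\le\frac{CN}{T},\qquad 0\le\frac1N\,\E\left[\ln Z(G)-\ln Z_T(G)\right]\le\frac{C\ln T}{T}.
\]
\end{theorem}

\begin{theorem}\label{th_comm}
Let $k\ge2$ and $1\le l\le k+1$. W.h.p., $\Delta_T(S)\le CN/\ln T$ for every contagious set $S$ and every $T\ge2$, where $C$ depends only on $k$. In particular, w.h.p.,
\[
0\le\tmin(G,T)-\tmin(G)\le C/\ln T .
\]
Consequently, if $\tmin(k,l,T)=\lim_N\E\,\tmin(G,T)$ exists for each $T$, then $\tmin(k,l)=\lim_N\E\,\tmin(G)$ exists and equals $\lim_T\tmin(k,l,T)$.
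\end{theorem}

The existence of the limits at fixed $T$ is asserted in~\cite{GS}, and we do not prove it. Theorem~\ref{th_comm} is much easier than the others. It adapts an argument of Janson and Thomason on breaking a random graph into small components~\cite{JT}; see also~\cite{BDSZ}.

\section{Switching treatment of the problem}
\label{sec_switch}

Until Sec.~\ref{sec_all} we assume $2\le l<k$.

\subsection{The configuration model}

From now on each vertex carries $d$ half-edges and $G$ is a uniform pairing of them. Multiple edges count with multiplicity in the dynamics. The probability that $G$ is simple is bounded below, and conditionally on this event $G$ is uniform. The expected number of loops is bounded~\cite{Wormald}. It is therefore enough to bound probabilities and non-negative expectations in this model.

A seed is \emph{interior} if all its neighbours are seeds. The following lemma is proved in Appendix~\ref{app_typ}.

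\begin{lemma}\label{lem_typ}
There is a constant $C_0=C_0(d)$, and for every small enough $\rho>0$ a constant $c_0>0$, such that:
\begin{enumerate}
\item[(a)] W.h.p. every set of $s\le N/2$ vertices spans at most $s(1+C_0/\ln(N/s))$ edges. The probability that this fails for some $s\ge N^{1/3}$ is $O(e^{-N^{1/3}})$.
\item[(b)] Except with exponentially small probability, $S$ has at least $\rho N$ interior seeds.
\item[(c)] Except with exponentially small probability, at least $c_0N$ edges leave every set whose size lies between $\rho N/2$ and $(1-\rho)N$.
\end{enumerate}
\end{lemma}

Fix $\rho$ so small that $C_0/\ln(1/4\rho)\le1/4$. Under (a), a set of at most $4\rho N$ vertices induces average degree at most $5/2$. Since $q\ge3$,
\begin{equation}
\text{once at most $4\rho N$ vertices are inactive, each step activates at least a sixth of them.}
\label{eq_end}
\end{equation}
Let $\bt$ be the last $t$ with $|A_t|\le(1-\rho)N$, or $-1$ if there is none. Then $\bt<\tau\le\bt+C\ln N$ w.h.p. All the counts below are polynomially bounded, so we ignore the exceptions in (b) and (c) when taking expectations.

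\subsection{Comparison of nearby configurations}

A \emph{switching} replaces two edges by another pairing of their four half-edges. Suppose that $G$ and $G'$ differ by a switching, and let $U$ be the set of vertices involved. A seed set containing $U$ evolves identically in the two graphs, and supersets of contagious sets are contagious. Hence
\[
Z(G)\le(1+e^{-\mu})^4Z(G') .
\]
Call $(G,S)$ a \emph{configuration} if $S$ is contagious in $G$. Two configurations that differ by a bounded number of edges and seeds thus have probabilities within a bounded factor. We use this through double counting. For any family of such moves between configurations, with non-negative weights,
\begin{equation}
\E[\text{total weight of the moves leaving }(G,S)]\le C\,\E[\text{total weight of the moves entering }(G,S)].
\label{eq_switch}
\end{equation}

\subsection{The genealogy of the process}

A vertex $v\in L_t$ with $t\ge1$ has at least $l$ edges to $A_{t-1}$ and at most $l-1$ to $A_{t-2}$. We \emph{mark} its edges to $A_{t-1}$, uniformly at random and independently for each $v$, subject to the following rules.
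\begin{itemize}
\item One edge to $L_{t-1}$ is the \emph{parent} edge.
\item Exactly $l-1$ others, including all those to $A_{t-2}$, are \emph{support} edges.
\item Any remaining ones are \emph{spare}.
\end{itemize}
These edges are directed from their earlier end, the tail, to their head $v$. An edge inside a layer is \emph{flat}. We say that $w$ \emph{descends} from $v$, or that $v$ is an \emph{ancestor} of $w$, if a directed path of parent and support edges leads from $v$ to $w$. The \emph{line} of $w$ is the path obtained by following parent edges backwards from $w$.

The \emph{skeleton} records $S$, the times $t_v$, and the role of every half-edge: parent, support or spare at a head, outgoing at a tail, or flat. Consider any pairing in which parent and spare half-edges meet outgoing half-edges of the previous layer, support half-edges meet outgoing half-edges of earlier layers, and flat half-edges are paired within layers. By induction on $t$, this pairing has the prescribed activation times, and the marking is valid. A switching between two such pairings changes the probability of the marking by a bounded factor. So (\ref{eq_switch}) also holds conditionally on the skeleton and on any set of revealed edges.

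The number of edges leaving $A_t$ is determined by the skeleton. By Lemma~\ref{lem_typ} we may assume that it is at least $c_0N$ for $0\le t\le\bt$.

\begin{lemma}\label{lem_spread}
Condition on the skeleton and on at most $c_0N/2d$ revealed edges. Let $i$ be an unrevealed half-edge in layer $t$.
\begin{enumerate}
\item[(a)] If $i$ is a parent half-edge, it is paired with any given unrevealed outgoing half-edge of $L_{t-1}$ with probability at least $c/Q_{t-1}$.
\item[(b)] If $i$ is a support half-edge and $t\le\bt+1$, its tail lies in a given set $U$ with probability at most $C|U|/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Exchanging the partners of two outgoing half-edges of $L_{t-1}$ preserves the skeleton. So the at most $dQ_{t-1}$ candidates have comparable probabilities.

(b) Among the edges leaving $A_{t-1}$, those with head beyond $L_t$ are all support edges, and each vertex of $L_t$ receives $l-1\ge1$ support edges. Hence at least $c_0N/d$ of them are support edges, and at least half of these are unrevealed. We may exchange the tail of $i$ with the tail of any of them. This gives $cN$ moves. To undo a move it suffices to name the former partner of $i$, which is one of at most $d|U|$ half-edges.
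\end{proof}

A vertex that is not a seed is \emph{regular} if it has no spare or flat half-edge, and \emph{irregular} otherwise. A regular vertex has $d-l\ge2$ outgoing half-edges. A layer is regular if at least half of its vertices are.

\begin{lemma}\label{lem_coal}
Suppose that at least $h/2$ of the layers $L_t,\dots,L_{t+h-1}$ are regular, where $t\ge1$. Let $n$ be the number of vertices of $L_t$ that lie on lines of vertices of $L_{t+h}$. Given the skeleton,
\[
\E\,n\le1+C(Q_t+\dots+Q_{t+h-1})/h^2 .
\]
\end{lemma}

\begin{proof}
Reveal the lines backwards, one layer at a time, and let $n_s$ be the number of vertices they occupy in $L_s$. Suppose that $L_s$ is regular, and take two distinct lines in $L_{s+1}$. By Lemma~\ref{lem_spread}(a), the first reaches a regular vertex with probability at least $c$. The second then reaches the same vertex with probability at least $c/Q_s$. A vertex has at most $d$ children, so
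\[
\E[n_s\mid n_{s+1}]\le n_{s+1}-c\,n_{s+1}(n_{s+1}-1)/Q_s .
\]
Put $y_s=\E n_s-1$. Jensen's inequality gives $y_s\le y_{s+1}-cy_{s+1}^2/Q_s$, and hence $1/y_s\ge1/y_{s+1}+c/Q_s$. For the other layers $y_s\le y_{s+1}$. Sum over the regular layers and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Edges that act at the last moment}

Let $i$ be a half-edge at $v\notin S$, paired with a half-edge at $u$. In the \emph{process without $i$}, the vertex $v$ ignores this edge. Let $B_t$ be the active sets of that process. Let $\zeta$ be the first $t$ such that $v\in B_{t+1}$ or $B_{t+1}=B_t$. In words, after time $\zeta$ the edge is either no longer needed or indispensable.

If $u$ is activated in this process at a time $t\le\zeta$, and $|B_\zeta|\le(1-\rho)N$, define the \emph{lead} of $i$ as $|B_\zeta\setminus B_{t-1}|$. Otherwise the lead is infinite.

\begin{lemma}\label{lem_lead}
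For $m\ge1$, the expected number of half-edges with lead at most $m$ is at most $Cm$. The same bound holds for the expected number of irregular vertices in layers $1\le s\le\bt$ with $Q_{s-1}+Q_s\le m$.
\end{lemma}

\begin{proof}
We may assume $m\le c_0N/4d^2$. If $i$ has lead at most $m$, then $|B_{\zeta+1}\setminus B_\zeta|\le dm$. So there are at least $c_0N/2$ edges $xy$ with $x\in B_\zeta$ and $y\notin B_{\zeta+1}\cup\{v\}$. Switch one of them with the edge of $i$, joining $i$ to $x$ and $u$ to $y$.

The vertex $y$ still has fewer than $l$ edges to $B_\zeta$, so the process without $i$ is unchanged up to time $\zeta+1$. The set $S$ remains contagious. Indeed it activates $B_\zeta$, every other vertex has as many edges to $B_\zeta$ as before, and the edges outside $B_\zeta$ are unchanged.

To undo the move, name $i$, in at most $dN$ ways. This determines the process without $i$. Then name the former partner of $i$. It lies in a final group of layers of that process with total size at most $m$, so there are at most $dm$ choices. Now (\ref{eq_switch}) gives the first claim.

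Let $v\in L_s$ have a spare half-edge, or a flat edge that is not a loop. Without its parent half-edge, $v$ is still active by time $s+1$. That half-edge therefore has lead at most $Q_{s-1}+Q_s$. Loops contribute $O(1)$.
\end{proof}

\section{Results without a time horizon}
\label{sec_time}

\subsection{The upper bound}

Let $\epsilon\le1/8$ be a small constant, fixed below. For an integer $h\ge1$, call a time $t\ge0$ \emph{$h$-thin} if
\[
t+2h\le\bt\qquad\text{and}\qquad Q_t+\dots+Q_{t+2h}\le\epsilon h^2 .
\]

\begin{proposition}\label{prop_thin}
There is $c_1>0$ such that, for $h\le c_1N^{1/3}$, the expected number of $h$-thin times is at most $Ch^2$.
\end{proposition}

\begin{proof}
We show that most thin times supply a half-edge of small lead.

First discard the thin $t$ for which fewer than half of $L_{t+1},\dots,L_{t+h}$ are regular. At most $h/4$ of these $h$ layers have $Q_{s-1}+Q_s>h$. So at least $h/4$ of them contain an irregular vertex and have $Q_{s-1}+Q_s\le h$. Each such layer serves at most $h$ values of $t$. By Lemma~\ref{lem_lead}, we discard at most $Ch$ times on average.

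Condition on the skeleton and fix a remaining thin $t$. By Lemma~\ref{lem_coal}, if $\epsilon$ is small enough, then with probability at least $3/4$ the lines of all vertices of $L_{t+h+1}$ pass through a single vertex $v\in L_{t+1}$. Assume this. Let $i$ be the parent half-edge of $v$, and let $D$ consist of $v$ and its descendants. Then $D$ contains every layer from $t+h+1$ on. In the process without $i$, the vertices outside $D$ keep their activation times, so they are all active at time $t+h$.

Suppose that no spare or flat edge joins $D$ to its complement. Then, ignoring $i$, each vertex of $D$ has at most $l-1$ edges to the complement. The process without $i$ never enters $D$, and $\zeta\le t+h$.

Otherwise, let $w$ be the vertex of $D$ with smallest label that is joined to the complement by such an edge. We have $t_w\le t+h+1$. Walk backwards from $w$ as follows: while exactly one of the parent and support edges of the current vertex comes from $D$, move along that edge. The walk visits at most $h+1$ vertices. It ends either at $v$, or at a vertex $z$ with at least two such edges from $D$.

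Suppose that it ends at $v$. Each vertex of the walk has $l-1$ parent or support edges from outside $D$, not counting $i$, and $w$ has one more edge to the outside. In the process without $i$, the vertex $w$ is therefore active by time $t+h+1$. The activation then travels along the walk to $v$, and $\zeta\le t+2h$.

The walk ends at some $z\neq v$ with probability at most $Ch^3/N$. To see this, take a support edge from $D$ to $z$. Exchange its tail with that of a support edge going from $A_t$ to a layer beyond $t+h+1$. There are at least $c_0N-dh^2$ choices. The skeleton, the parent edges, the set $D$ and the vertex $w$ are unchanged, and the new walk still visits $z$. To undo the move, name a half-edge on the walk and its former partner in the layers $t+1,\dots,t+h$. This gives at most $Ch\cdot h^2$ choices, which proves the bound.

Choose $c_1$ so that $Ch^3/N\le1/4$. With probability at least $1/2$ we have then found a half-edge $i$ in layer $t+1$ with $t\le\zeta\le t+2h$. Since $B_\zeta\subset A_{t+2h}$, its lead is at most $h^2$. Different times give different half-edges, and Lemma~\ref{lem_lead} concludes the proof.
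\end{proof}

Since $\sum_tQ_t=N$, at most $(2h+1)N/\epsilon h^2$ times $t\le\bt-2h$ fail to be thin. Taking $h=\lfloor c_1N^{1/3}\rfloor$ gives
\begin{equation}
\E\,\bt\le C(h^2+N/h)\le CN^{2/3}.
\label{eq_upper}
\end{equation}
Markov's inequality and (\ref{eq_end}) now give the upper bound of Theorem~\ref{th_time}, for every real $\mu$.

\subsection{A fast process has few bottlenecks}

Call a vertex $g$ \emph{$m$-dominant} if at least $4\rho N$ vertices lie in later layers, and all but at most $2m$ of them descend from $g$.

\begin{proposition}\label{prop_dom}
For each $K\ge16$ there is $c_K>0$ with the following property. Let $m=\lfloor c_KN^{2/3}\rfloor$, and let $X$ be the number of $m$-dominant vertices. For large $N$ and every $T'$,
\[
\E[X\,\ind(\tau\le T')]\le C\left(T'+\frac Nm+\frac mK\right),
\]
where $C$ does not depend on $K$.
\end{proposition}

\begin{proof}
For a vertex $w$ with $1\le t_w\le\bt+1$, its \emph{window} is the union of the layers $s<t_w$ such that $Q_s+\dots+Q_{t_w-1}\le3m$. Let $h(w)$ be the number of these layers. Let $a(w)$ count $w$ together with its ancestors in the window, so that $a(w)\le3m+1$. A given layer belongs to at most $3(d+1)m$ windows. Therefore $\sum_wh(w)\le Cm\tau$.

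If $g$ is dominant, list the vertices of later layers in order of time. At least $m$ of the first $3m$ descend from $g$. If $w$ is one of them, then $g$ is adjacent to one of the vertices counted by $a(w)$. Hence
\begin{equation}
mX\le d\sum_wa(w).
\label{eq_transport}
\end{equation}

Call a window \emph{bad} if more than $K\sqrt m$ of its layers contain an irregular vertex. At most $6\sqrt m+1\le K\sqrt m/2$ layers of a window have $Q_{s-1}+Q_s>\sqrt m$. By Lemma~\ref{lem_lead}, the expected number of vertices $w$ with a bad window is at most $Cm\sqrt m/(K\sqrt m)=Cm/K$. They contribute at most $Cm/K$ to $\E X$.

Now condition on a skeleton for which the window of $w$ is not bad. We claim that
\begin{equation}
\E\,a(w)\le2h(w)+3 .
\label{eq_anc}
\end{equation}
Together with (\ref{eq_transport}), this proves the proposition.

Explore the ancestors as follows. First reveal the line of $w$ through the window, and call it the main line. Then reveal, one at a time, the support edges of the vertices discovered so far. A \emph{landing} occurs when the tail lies in the window. If this tail is new, follow its line until it meets a discovered vertex or leaves the window. Stop the exploration if there are more than $\sqrt m$ landings.

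At most $Cm$ support edges are examined. By Lemma~\ref{lem_spread}(b), each gives a landing with conditional probability at most $Cm/N$. For small $c_K$ we have $Cm^2/N\le\sqrt m/2$. By the Chernoff bound the exploration is stopped with probability at most $e^{-c\sqrt m}$, which contributes $o(1)$ to $\E a(w)$.

While we follow a new line, the vertex of the main line in a given layer has an unrevealed outgoing half-edge, unless it is irregular or has been hit after an earlier landing. This excludes at most $(K+1)\sqrt m$ layers. In any other layer $s$, Lemma~\ref{lem_spread}(a) shows that the new line joins the main line with probability at least $c/Q_s$. It survives $r$ such layers with probability at most $\exp(-c\sum1/Q_s)\le\exp(-cr^2/3m)$. Its expected length is therefore at most $CK\sqrt m$.

Let $a'$ be the number of vertices found by the stopped exploration. The expected number of landings is at most $C(m/N)\E a'$, so
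\[
\E a'\le h(w)+1+CK\,\frac{m^{3/2}}{N}\,\E a' .
\]
Choosing $c_K$ so that $CKm^{3/2}/N\le1/2$ gives (\ref{eq_anc}).
\end{proof}

\subsection{Delaying a seed}

Fix $T$. Call a configuration $(G,S)$ \emph{good} if $G$ is simple, the properties in Lemma~\ref{lem_typ} hold, and $\tau(S)\le T$. For $v\in S$, we now write $B_t$ and $b_z$ for the active sets and activation times of the process started from $S\setminus\{v\}$. A \emph{request} is a quadruple $(v,t^*,x,y)$ such that:
\begin{itemize}
\item $v\notin B_{t^*+1}$ and $|B_{t^*+1}|<(1-4\rho)N$;
\item $xy$ is an edge with neither end equal or adjacent to $v$;
\item $b_x\le t^*$ and $b_x<b_y\le\infty$.
\end{itemize}
We shall replace $v$ by a small tree that is triggered by $x$ and then does the work of the missing seed.

\begin{lemma}\label{lem_gadget}
Each request in a good configuration has a family of \emph{outcomes} $(G',S',g)$, where $(G',S')$ is a configuration and $g$ is a vertex, with the following properties.
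\begin{enumerate}
\item[(a)] The vertex $g$ is activated at time $b_x+1$, in a layer of size at most $1+|B_{b_x+1}\setminus B_{b_x}|$.
\item[(b)] The activation time of $(G',S')$ is at most $t^*+T+d+1$.
\item[(c)] Suppose that $B_{t^*+1}=B_{t^*}$. Then, for any marking, all vertices outside $B_{t^*}$ descend from $g$. Any vertex $z\ne y$ that is activated after $g$ and does not descend from it has $b_x+1<b_z<\infty$.
\item[(d)] Let $f(G',S',g)\ge0$. In each good configuration choose some requests with distinct triples $(v,x,y)$, and for each of them a number $\alpha\ge0$ such that $f\ge\alpha$ on all its outcomes. Then
\[
\E\sum_{\rm requests}\alpha\le CN\ \E\sum_{g\in V}f(G,S,g).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y=V\setminus B_{t^*}$. Every vertex outside $B_{t^*+1}$ has at least $q$ neighbours in $Y$. So $Y$ spans at least $cN$ edges, and $v$ has $j$ neighbours in $Y$, with $q\le j\le d$.

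\emph{Construction.} We use a bounded number of auxiliary objects: $d$ interior seeds $g_1,\dots,g_d$, some edges inside $Y$, and possibly one edge $x'y'$ from $B_{t^*}$ to $Y$. They are chosen at distance at least three from one another and from $v,x,y$. There are at least $cN$ choices for each. Put $S'=S\setminus\{v,g_1,\dots,g_d\}$ and $g=g_1$.

Remove the edge $xy$, the $j$ edges from $v$ to $Y$, and all edges at $g_1,\dots,g_d$. The last step frees $d^2$ half-edges at distinct seeds. Add the path $x,g_1,\dots,g_d,v$ and the edge $g_1y$. Join each $g_a$ to $l-1$ of the freed seeds. Join $v$ to $j-q$ of them, so that with its $d-j$ remaining old edges it has $l-1$ edges to $B_{t^*}\setminus\{g_1,\dots,g_d\}$.

The vertices $g_1,\dots,g_d,v$ now have $(d+1)(q-2)>j$ unpaired half-edges, which we call outputs. Join $j$ outputs to the former neighbours of $v$ in $Y$. If an odd number of outputs is left, remove $x'y'$, join $y'$ to an output, and join $x'$ to $g_2$ in place of one of its seeds. Use up the remaining outputs two at a time, by removing an edge inside $Y$ and joining both its ends to outputs. The half-edges still unpaired are at seeds and are even in number. Pair them with each other.

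\emph{Proof of (a).} No vertex of $Y\setminus\{v\}$ has gained a neighbour other than $g_1,\dots,g_d,v$. Among $g_1,\dots,g_d,v$, only $g_1$ has $l$ edges to $B_{t^*}\setminus\{g_1,\dots,g_d\}$, and it needs $x$ or $y$. By induction, up to time $b_x$ the new active sets are $B_t\setminus\{g_1,\dots,g_d\}$. The next layer consists of $g$ and a subset of $B_{b_x+1}\setminus B_{b_x}$.

\emph{Proof of (b).} The vertex $y$ gets from $g$, one step late, the help that it used to get from $x$. So $B_{t^*}\setminus\{g_2,\dots,g_d\}$ is active by time $t^*+1$. The path is then activated in order, and $S\cup B_{t^*}$ is active by time $t^*+d+1$. Each edge at an inactive vertex is now either unchanged or leads to an active vertex. As $\tau(S)\le T$ in $G$, at most $T$ more steps are needed.

\emph{Proof of (c).} A vertex other than $g$ that does not descend from $g$ is activated even if $g$ is kept inactive. In that case no vertex of $Y\cup\{g_2,\dots,g_d\}$ is ever activated, because each has at most $l-1$ edges leaving $Y\cup\{g_1,\dots,g_d\}$. So all these vertices descend from $g$. Any other vertex $z\ne y$ with $b_z\le b_x+1$ is activated no later than $g$.

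\emph{Proof of (d).} Let $n$ be the number of auxiliary objects. Spread the weight $\alpha$ evenly over the at least $(cN)^n$ choices. The removed edges form a forest with $n+2$ components. The added edges form a forest on the same vertices with equally many edges. That forest therefore consists of one tree containing $g$ and $n+1$ isolated edges. Given $(G',S',g)$ and $n$, there are at most $CN^{n+1}$ ways to locate it and to recover $(G,S,v,x,y)$. The total weight entering $(G',S',g)$ is thus at most $CNf(G',S',g)$, and (\ref{eq_switch}) applies.
\end{proof}

\subsection{The lower bound}

We first show that a fast contagious set can usually spare a random seed.

\begin{proposition}\label{prop_spare}
Fix an integer $K\ge16$ and $\delta>0$, and let $T\sim\delta N^{2/3}$ be an integer. For a uniformly random vertex $v$, put
\[
\pi(T)=\Prob\left[G\text{ simple},\ \tau(S)\le T,\ \tau(S\setminus\{v\})>2KT\right].
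\]
Then $\limsup_N\pi(T)\le C/K+CK\delta/c_K$, where $C$ depends on neither $K$ nor $\delta$.
\end{proposition}

\begin{proof}
Up to $o(1)$ we may assume that $(G,S)$ is good. Suppose that $\tau(S\setminus\{v\})>2KT$. Then $v\notin B_{KT+1}$, since otherwise the process would end within $T$ more steps. Also $|B_{KT+1}|<(1-4\rho)N$, by (\ref{eq_end}). So the first condition on a request holds for every $t^*\le KT$. Split the probability as $\pi_1+\pi_2$, according to whether or not $B_{KT+1}=B_{KT}$.

\emph{The process has stopped.} Let $m$ be as in Proposition~\ref{prop_dom}, and take $t^*=KT$. If more than $m$ vertices have $1\le b_y<\infty$, let $y$ be any of the $m$ latest, and let $x$ be a neighbour with $b_x=b_y-1$. Otherwise let $xy$ be any edge leaving $B_{t^*}$. In both cases we obtain at least $m/2$ requests, and for each of them at most $m$ vertices have $b_x+1<b_z<\infty$.

By Lemma~\ref{lem_gadget}(b) and (c), every outcome has $\tau\le2KT$, and its vertex $g$ is $m$-dominant for every marking. Let $f$ be the indicator of these two properties, and take $\alpha=1$. Lemma~\ref{lem_gadget}(d) and Proposition~\ref{prop_dom} give
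\[
\pi_1\,\frac m2\le C\left(KT+\frac Nm+\frac mK\right).
\]

\emph{The process is still running.} For each $t<KT$ and each $y\in B_{t+1}\setminus B_t$, take a neighbour $x$ with $b_x=t$, and put $t^*=t$. Give this request the weight
\[
\alpha=\frac1{2|B_{t+1}\setminus B_t|}.
\]
Only $O(1)$ of these edges are too close to $v$, so the total weight is at least $KT/3$. Put
\[
f(G,S,g)=\frac{\ind(\tau-t_g\le2T)}{Q_{t_g}} .
\]
By Lemma~\ref{lem_gadget}(a) and (b), $f\ge\alpha$ on all outcomes. In any configuration $\sum_gf\le2T+1$. Hence $\pi_2KT\le CT$, that is, $\pi_2\le C/K$.
\end{proof}

Below the threshold, on the other hand, a contagious set cannot spare many seeds. This is the only place where $\mu<\mur$ is needed. Let $P_p(G)$ be the probability that independent seeds of density $p$ are contagious in $G$. Appendix~\ref{app_sub} shows that
\begin{equation}
P_p(G)\le e^{-cN}\quad\text{w.h.p., if }p<\thr .
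\label{eq_sub}
\end{equation}
For an increasing event in a finite product space and $\gamma\ge1$, one has $P_{p^\gamma}\le(P_p)^\gamma$~\cite[Theorem 2.38]{Grimmett}.

Let $v_1,v_2,\dots$ be independent uniform vertices, and put $S_a=S\setminus\{v_1,\dots,v_a\}$. Let $R$ be an independent Poisson variable of mean $r$. The set $S_R$ retains each seed independently with probability $e^{-r/N}$. Since contagiousness is increasing, we have for $G$ satisfying (\ref{eq_sub})
\[
\Prob[S_R\text{ contagious}\mid G]=\frac{P_{pe^{-r/N}}(G)}{P_p(G)}\le P_p(G)^{r/(N\ln(1/p))}\le e^{-cr}.
\]

Put $T_a=(2K)^a\lceil\delta N^{2/3}\rceil$. If $\tau(S)\le T_0$ and $S_R$ is not contagious, then some $a<R$ has $\tau(S_a)\le T_a$ and $\tau(S_{a+1})>T_{a+1}$. For every contagious $S'$ we have $\Prob[S_a=S'\mid G]\le(1+e^\mu)^a\eta(S')$. Therefore
\[
\Prob[G\text{ simple},\ \tau(S)\le T_0]\le e^{-cr}+\Prob[R>2r]+\sum_{a<2r}(1+e^\mu)^a\pi(T_a)+o(1).
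\]
Apply Proposition~\ref{prop_spare}, and let successively $N\to\infty$, $\delta\to0$, $K\to\infty$ and $r\to\infty$. The right-hand side tends to zero. This completes the proof of Theorem~\ref{th_time}. \qed

\subsection{The distribution of activation times}

We prove Theorem~\ref{th_profile}. By Theorem~\ref{th_time}, $\bt\ge0$ w.h.p. At least $\rho N$ vertices are inactive at time $\bt$, and $\tau\le\bt+C\ln N$. This is the first claim.

For the second, fix $\delta'>0$ and take $h=\lfloor\gamma N^{1/3}\rfloor$ with $\gamma\le c_1$. Suppose that $\tau\ge\delta'N^{2/3}$, and put $M=(s'-s)\delta'N^{2/3}/4$. For large $N$, at least $2M$ times $t$ satisfy $s\tau\le t$ and $t+2h\le\min(s'\tau,\bt)$. By Proposition~\ref{prop_thin} and Markov's inequality, at least $M$ of them are not thin, except with probability $C\gamma^2/((s'-s)\delta')$.

Sum the sizes of the corresponding stretches of $2h+1$ layers. Each layer is counted at most $2h+1$ times, so at least
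\[
\frac{M\epsilon h^2}{2h+1}\ge c\,(s'-s)\,\delta'\gamma N
\]
vertices are activated in $[s\tau,s'\tau]$. It remains to choose first $\delta'$ and then $\gamma$ small. \qed

\section{The large $T$ limit}
\label{sec_T}

\subsection{Typical contagious sets}

We prove Theorem~\ref{th_acc}. It suffices to show, for every large integer $h\le N^{1/3}$, that on average $CN/h^2$ extra seeds give $\tau\le Ch^2$. We add them in three stages.

\emph{Cutting the lines.} For each positive multiple $t$ of $h$ with $t+h\le\bt$, seed the vertices of $L_t$ that lie on lines of vertices of $L_{t+h}$. Consider the blocks of layers $L_t,\dots,L_{t+h-1}$. By Lemma~\ref{lem_coal} and (\ref{eq_upper}), the blocks in which at least half of the layers are regular cost on average at most
\[
CN^{2/3}/h+CN/h^2\le CN/h^2 .
\]
Any other block costs at most the size of its smallest layer. Put $m=16N/h$. At most $h/8$ layers in the whole process have $Q_{s-1}+Q_s>m$. So the block contains at least $h/4$ layers that are not regular and have $Q_{s-1}+Q_s\le m$. Its cost is at most $8/h$ times the number of irregular vertices in these layers. By Lemma~\ref{lem_lead}, these blocks cost on average at most $Cm/h\le CN/h^2$ in total.

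Now every path of parent edges in $A_{\bt}$ that avoids the seeds has fewer than $2h$ edges.

\emph{Cutting paths with many support edges.} Condition on the skeleton and fix $w\in A_{\bt}$. Consider the backward paths from $w$ with $n$ support edges, each preceded by fewer than $2h$ parent edges. Such a path is specified by the lengths of these runs and the choice of support half-edges, in at most $(2hd)^n$ ways. The tails of its support edges lie in strictly decreasing layers. For $n=O(h)$, Lemma~\ref{lem_spread}(b) bounds the probability that such a path exists by
\[
(2hd)^n\sum_{s_1>\dots>s_n}\ \prod_{a=1}^n\frac{CQ_{s_a}}N\le\frac{(Ch)^n}{n!}.
\]
This is at most $e^{-h}$ if $n$ is a large enough constant multiple of $h$. Seed every $w$ that has such a path. Every backward path in $A_{\bt}$ that avoids the seeds now has at most $Ch^2$ vertices. A vertex is active one step after the tails of its parent and support edges are. So $A_{\bt}$ is active by time $Ch^2$.

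\emph{The end of the process.} One step later, fewer than $\rho N$ vertices are inactive. After $C\ln h$ more steps at most $N/h^2$ remain, and we seed them. This uses Lemma~\ref{lem_typ}(a) only for sets of size at least $N/h^2\ge N^{1/3}$, so the exceptional event is negligible. The bound on $\E\Delta_T$ follows.

For the second claim, let $a$ be the mean of $\Delta_T$ under $\eta$ for a given graph. At least half of $Z$ comes from sets obtained by deleting at most $2a$ seeds from a set with $\tau\le T$. Hence
\[
Z\le2Z_T\sum_{j\le2a}\binom Nj e^{|\mu|j}\le2Z_T\,(Te^{|\mu|})^{2a}(1+1/T)^N .
\]
Take logarithms and expectations. \qed

\subsection{Arbitrary contagious sets}
\label{sec_all}

We prove Theorem~\ref{th_comm}, using only Lemma~\ref{lem_typ}(a), which does not involve $l$. We may assume that $T$ is large and at most $N$. List the vertices outside $S$ in order of activation, and cut the list into $J=\lfloor\sqrt T\rfloor$ consecutive groups of size at most $2N/J$. Put $\beta=C_0/\ln(J/2)$.

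Consider a connected component of the graph induced by one group, with $s>1/\beta$ vertices. It has at most $(1+\beta)s$ edges, so deleting at most $2\beta s$ vertices leaves a forest. Root its trees, and repeatedly delete a lowest vertex whose subtree has more than $1/\beta$ vertices. After at most $\beta s$ more deletions, all components have size at most $1/\beta$. Add all the deleted vertices to $S$. This costs at most $3\beta N$ seeds.

Suppose that the earlier groups are active. In each remaining component of the next group, the first inactive vertex in the list has all its earlier neighbours active, so it is activated at the next step. Each group therefore takes at most $1/\beta$ steps, and the total is at most $J/\beta\le T$. This proves the bound on $\Delta_T$.

Apply it to a minimal contagious set. Both $\liminf_N\E\tmin(G)$ and $\limsup_N\E\tmin(G)$ lie within $C/\ln T$ of $\tmin(k,l,T)$ when the latter exists. Letting $T\to\infty$ gives the last claim. \qed

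\section{Conclusions and perspectives}
\label{sec_conclu}

For $2\le l<k$, conditioning subcritical seeds to be contagious makes the process last of order $N^{2/3}$ steps. The exponent is the same for every finite $\mu<\mur$. It is therefore unaffected by any glass transition that the measure may undergo.

Our constants deteriorate as $\mu\to-\infty$, so Theorems~\ref{th_time}--\ref{th_acc} say nothing about sets of exactly minimal size. For these we have only the logarithmic bound of Theorem~\ref{th_comm}. It is open whether $\tmin(G,T)-\tmin(G)$ decays as a power of $T$, and whether the bound $N/T$ of Theorem~\ref{th_acc} is sharp for $\mu<\mur$.

We also do not show that $\tau/N^{2/3}$ converges. Finally, the case $l=k$ is outside our method, since a regular vertex then has a single outgoing edge. There the initially inactive vertices form a forest and $\tau$ is essentially its largest radius, which suggests the exponent $1/2$.

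\appendix

\section{Proof of Lemma~\ref{lem_typ}}
\label{app_typ}

(a) A given set of $2j\le ds$ half-edges is paired within itself with probability at most $(2j/dN)^j\le(s/N)^j$. The expected number of sets of $s$ vertices that span at least $j$ edges is therefore at most
\[
\left(\frac{eN}{s}\right)^s2^{ds}\left(\frac sN\right)^j=(e2^d)^s\left(\frac sN\right)^{j-s}.
\]
Take $C_0=2+d\ln2$, and let $j$ be the least integer exceeding $s(1+C_0/\ln(N/s))$. The bound is then at most $e^{-s}$, and it tends to zero for each fixed $s$. Summing over $s$ gives both claims.

(b) Given $G$, the measure $\eta$ is a product measure conditioned on an increasing event. By Harris's inequality, the decreasing event of having few interior seeds is no more likely under $\eta$ than under the product measure. Under the latter, the number of interior seeds has mean at least $p^{d+1}N$, and each vertex affects it by at most $d+1$. The bounded differences inequality gives the claim for $\rho\le p^{d+1}/2$.

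(c) This is the first moment calculation of~\cite{Bollobas}. Let $H$ be the binary entropy. The expected number of sets of size $\alpha N$ with at most $c_0N$ outgoing edges is at most $\exp(N[(1-d/2)H(\alpha)+\varepsilon+o(1)])$, where $\varepsilon\to0$ as $c_0\to0$, uniformly in $\alpha$. Since $d\ge3$, the exponent is negative on $[\rho/2,1-\rho]$ when $c_0$ is small.

\section{Proof of (\ref{eq_sub})}
\label{app_sub}

We use the exploration of Janson and Luczak~\cite{JL}. As $p<\thr$, Eq.~(\ref{eq_fp}) has a solution $\xi\in(0,1)$ for some larger density. For this $\xi$,
\begin{equation}
(1-p)\,\Prob[{\rm Bin}(k,\xi)<l]>1-\xi .
\label{eq_gap}
\end{equation}
Draw the seeds independently of $G$, and give the half-edges independent uniform labels in $[0,1]$. Repeatedly take an unpaired half-edge at an active vertex, without looking at the unused labels. Pair it with the other unpaired half-edge of smallest label. A vertex becomes active once it has been hit $l$ times. If no active half-edge is available, the seeds are not contagious, and we continue with arbitrary half-edges. This generates a uniform pairing.

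Stop when all labels up to $\xi$ have been used. In the time variable $-\ln(1-\xi)$, the number $n$ of unpaired half-edges drops by two at rate $n-1$. So $n/2$ is, up to a bounded error, a death process of independent individuals with rate two. Except with exponentially small probability, $n/dN$ ends as close as we wish to $(1-\xi)^2$.

Suppose that active half-edges were always available. Then a vertex that is not a seed and has fewer than $l$ labels below $\xi$ is still inactive, and its half-edges with larger labels are unpaired. The number of such half-edges is a sum of $N$ independent bounded terms, with mean
\[
dN(1-\xi)(1-p)\,\Prob[{\rm Bin}(k,\xi)<l].
\]
By (\ref{eq_gap}) it exceeds $n$, which is impossible, except on an event of exponentially small probability. Thus $\E P_p(G)\le e^{-cN}$, and Markov's inequality gives (\ref{eq_sub}).

\end{document}
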